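# Polynomials Suffice for Every Isotropic Quadratic Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer solutions of a Diophantine equation are often described by polynomial formulas. For quadratic equations, the usual source of such formulas is bounded generation of the orthogonal group. This fails for hyperbolic forms, whose isometries need *unboundedly many* factors. We replace the long products by boundedly many polynomial matrices, built from a reflection whose normal is computed from the vector being moved. As a result, we determine exactly which quadratic equations can be solved by finitely many polynomial formulas. We also prove that *one* formula gives all Pythagorean $n$-tuples, for every $n\ge5$.

## 1 Introduction

A *polynomial family* is a set $F(\mathbb Z^k)$, where $F$ is a tuple of polynomials with integer coefficients. We call a set *parametrizable* if it is a finite union of polynomial families. Pythagorean triples are parametrizable, and the solutions of $x^2-2y^2=1$ are not. Skolem (1938) raised the case $x_1x_2-x_3x_4=1$, which stayed open until Vaserstein (2010) found a parametrization.

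In five or more variables, the standard approach writes each isometry as a product of boundedly many unipotent matrices. It works for forms that contain two hyperbolic planes. It cannot work for $x_1^2+\dots+x_{n-1}^2-x_n^2$, whose integral orthogonal group is not boundedly generated. The zeros of this form are the *Pythagorean $n$-tuples*. Frisch & Vaserstein (2012) parametrized them for $n\le6$, with rational coefficients when $n=5$. So which quadratic equations have a parametrizable solution set?

We give a complete answer. Our tool is the *auxiliary reflection* of Mathiasen & Hvilshøj (2020), who observed that one reflection can imitate a long product if its normal may depend on the input. We treat the normal as a free variable. The resulting matrices are then isometries identically, and we can choose the normal after seeing the solution we want to reach.

### 1.1 Our Results

Let $q$ be a quadratic form with bilinear form $\langle x,y\rangle=q(x+y)-q(x)-q(y)$. It is *isotropic* if it has a non-zero rational zero. The reflection with normal $u$ is
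$$H(u)x=x-\frac{\langle u,x\rangle}{q(u)}\,u .$$
If $q(x)=q(y)$, then $\langle x-y,x\rangle=q(x-y)$. Over any commutative ring in which $q(x-y)$ is invertible, this gives
$$H(x-y)x=y. \tag{1}$$

Our first result covers all quadratic equations. We exclude only dummy variables, meaning that no linear change of coordinates should remove a variable from $f$.

**Theorem 1.** *Let $f\in\mathbb Z[x_1,\dots,x_n]$ have degree two and no dummy variables. The set of integer solutions of $f=0$ is parametrizable if and only if it is finite or the quadratic part of $f$ is isotropic.*

For example, this applies to $x_1^2+\dots+x_{n-1}^2-x_n^2=c$ for all $n\ge2$ and all $c$. Theorem 1 follows from a statement about groups.

**Theorem 2.** *Let $q$ be a non-degenerate isotropic integral form in $n\ge3$ variables. Then $O(q,\mathbb Z)$ is parametrizable.*

For Pythagorean tuples, the finite union can be replaced by a single family.

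**Theorem 3.** *For every $n\ge5$, the Pythagorean $n$-tuples form one polynomial family.*

The same is true for $n=4$ and false for $n=3$ (Frisch & Vaserstein, 2008; 2012), so all $n\ge3$ are now decided. Section 2 proves Theorem 2, Section 3 proves Theorem 3, and Appendix A deduces Theorem 1.

## 2 Orthogonal Groups

### 2.1 Background

Fixed denominators are harmless, as noted by Frisch (2008).

**Lemma 1.** *If $F$ is a tuple of polynomials with rational coefficients, then the integer points of $F(\mathbb Z^k)$ form a parametrizable set.*

*Proof.* Choose $\ell$ so that $\ell F$ has integer coefficients. Whether $F(t)$ is integral depends only on $t$ modulo $\ell$. If $F(t_0)$ is integral, then $F(t_0+\ell t)$ has integer coefficients. ∎

A *polynomial isometry* is a matrix $G(t)$ over $\mathbb Q[t_1,\dots,t_k]$ that preserves $q$ identically. Its *values* are the matrices $G(t)$ with $t\in\mathbb Z^k$. Products of polynomial isometries are polynomial isometries. So are inverses, and the degree is unchanged, because $G^{-1}$ is the adjoint of $G$.

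A subset of $O(q,\mathbb Q)$ is *covered* if it lies among the values of finitely many polynomial isometries. By Lemma 1, Theorem 2 follows once $O(q,\mathbb Z)$ is covered.

After scaling and a rational change of basis, a non-degenerate isotropic form in $n=m+2\ge3$ variables becomes
$$q(\alpha,\beta,v)=Q(v)-\alpha\beta,\qquad Q(v)=v_1^2+d_2v_2^2+\dots+d_mv_m^2, \tag{2}$$
with non-zero integers $d_i$. We identify $v$ with $(0,0,v)$ and write $e$ for the first basis vector of $\mathbb Z^m$. We also put $a=(-1,1,0)$, so $q(a)=q(e)=1$.

We use two families of *Eichler transformations*, which are polynomial isometries:
$$E_+(y)(\alpha,\beta,v)=\big(\alpha+\langle v,y\rangle+\beta Q(y),\ \beta,\ v+\beta y\big),$$
$$E_-(y)(\alpha,\beta,v)=\big(\alpha,\ \beta+\langle v,y\rangle+\alpha Q(y),\ v+\alpha y\big).$$

### 2.2 Removing One Variable (Proof Sketch)

We argue by induction on $n$, passing to the stabilizer of $a$. The induction step is the following.

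**Theorem 4.** *Let $q$ be as in (2) with $m\ge3$. There are an integer $D>1$ and a polynomial isometry $P$ with the following property. If $x=(\alpha,\beta,v)\in\mathbb Z^n$ has $q(x)=1$ and $\gcd(\beta,D)=1$, then some value of $P$ maps $x$ to $a$.*

Eichler transformations suffice once $v\equiv e \pmod\beta$. Since $Q(v)\equiv1\pmod\beta$, a rational rotation can arrange this congruence. The difficulty is that its denominator $s$ grows with $x$.

We cancel this denominator with a second rotation that has the same poles and fixes $x$. It is obtained by conjugating with the auxiliary reflection $H(x+a)$. The cancellation needs $x\equiv a$ modulo a power of $s$, which we arrange using a direction that the rotation leaves fixed.

### 2.3 Proofs

Section 2.3.1 derives Theorem 2 from Theorem 4. Section 2.3.2 constructs the polynomial isometry that cancels denominators. Section 2.3.3 uses it to prove Theorem 4.

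#### 2.3.1 Moving One Vector Is Enough

The induction starts from a known result.

**Theorem 5** (Vaserstein, 2010, for $\mathbb Z$; Larsen & Nguyen, 2021, in general). *Let $\mathcal O$ be the ring of integers of a number field. There is a matrix $A\in SL_2(\mathbb Z[t_1,\dots,t_k])$ with $A(\mathcal O^k)=SL_2(\mathcal O)$.*

We also use that a surjective $\mathbb Q$-morphism of linear algebraic groups maps arithmetic subgroups onto arithmetic subgroups (Platonov & Rapinchuk, 1994, Theorem 4.1).

*Proof of Theorem 2.* We show by induction on $n$ that every subset of $O(q,\mathbb Q)$ with bounded denominators is covered. This claim is invariant under scaling and rational changes of basis, so we may assume (2).

Isometries with bounded denominators map $\mathbb Z^n$ to only finitely many lattices. They therefore lie in finitely many cosets of $O(q,\mathbb Z)$. It is thus enough to cover one subgroup of finite index in $O(q,\mathbb Z)$.

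For $n\le4$ there are three cases.

- If $n=3$, then $-q$ is the determinant on symmetric $2\times2$ matrices, and $SL_2$ acts by $X\mapsto AXA^T$.
- If $n=4$ and $-d_2$ is a square, then $-q$ is equivalent to the determinant on all $2\times2$ matrices, and $SL_2\times SL_2$ acts by $X\mapsto AXB^T$.
- If $n=4$ and $-d_2$ is not a square, then $-q$ is the determinant on Hermitian $2\times2$ matrices over $\mathbb Q(\sqrt{-d_2})$, and $SL_2$ over this field acts by $X\mapsto AX\bar A^T$.

Each action defines an isogeny onto $SO(q)$. The image of $SL_2(\mathbb Z)$, $SL_2(\mathbb Z)^2$ or $SL_2(\mathcal O)$ therefore contains a subgroup of finite index in $O(q,\mathbb Z)$. This image is covered by Theorem 5, after writing the parameters in a $\mathbb Z$-basis of $\mathcal O$.

Now let $n\ge5$, and take $D$ and $P$ from Theorem 4. Let $h\in O(q,\mathbb Z)$ satisfy $h\equiv I\pmod D$. Theorem 4 applies to $x=ha$, so $P(t)h$ fixes $a$ for some integer vector $t$. The matrices $P(t)h$ have denominators bounded independently of $h$.

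The space $a^\perp$ is non-degenerate of dimension $n-1$, and it contains the isotropic vector $(1,1,e)$. By induction, the matrices $P(t)h$ are values of finitely many polynomial isometries $G_i$ that fix $a$. Hence $h$ is a value of some $P(t)^{-1}G_i(t')$. ∎

#### 2.3.2 An Auxiliary Reflection Cancels Denominators

The next lemma is the main step. It turns a matrix with a variable denominator $s$ into a polynomial matrix that acts in the same way on a given vector.

**Lemma 2.** *Let $K(t)$ be a polynomial isometry of degree at most $N\ge1$, with $K(0)=I$ and $K(t)a=a$. For new variables $s$ and $\xi=(\xi_1,\dots,\xi_n)$, put*
$$u=a+\tfrac12s^{2N}\xi,\qquad \mu=q(u)^2,\qquad G(t,s,\xi)=K(t/s)\,H(u)\,K(\mu t/s)^{-1}H(u).$$
*Then $G$ is a polynomial isometry. If $s\ne0$ and $x=a+s^{2N}\xi$ has $q(x)=1$, then*
$$G(t,s,\xi)\,x=K(t/s)\,x .$$

*Proof.* The denominators in $G$ are products of powers of $s$ and $q(u)$. These two polynomials are coprime, since $q(u)\equiv1\pmod s$. We remove them one at a time.

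First work over $\mathbb Q[t,s^{\pm1},\xi]$. Since $K(0)=I$, we can write $K(\mu t/s)^{-1}=I+q(u)^2C$ with $C$ over this ring. Then
$$H(u)K(\mu t/s)^{-1}H(u)=I+\big(q(u)H(u)\big)\,C\,\big(q(u)H(u)\big).$$
The matrix $q(u)H(u)$ is polynomial, so $G$ has entries in $\mathbb Q[t,s^{\pm1},\xi]$.

Next let $\mathcal R=\mathbb Q[t,s,\xi,1/q(u)]$, and write $O(s^j)$ for a matrix with entries in $s^j\mathcal R$. We have
$$K(t/s)^{\pm1}=O(s^{-N}),\qquad H(u)=H(a)+O(s^{2N}).$$
Since $\mu\equiv1\pmod{s^{2N}}$, we also have
$$K(\mu t/s)^{-1}=K(t/s)^{-1}+O(s^{N}).$$
The matrix $K$ fixes $a$, so it commutes with $H(a)$. Therefore
$$H(u)K(\mu t/s)^{-1}H(u)=K(t/s)^{-1}+O(s^N).$$
Multiplying by $K(t/s)$ shows that $G$ has entries in $\mathcal R$. The two rings intersect in $\mathbb Q[t,s,\xi]$, so $G$ is polynomial.

For the last claim, fix $t$ and $s\neq0$, and note that $u=(x+a)/2$. If $q(u)\ne0$, then $H(u)x=-a$ by (1). Hence $H(u)K(\mu t/s)^{-1}H(u)$ fixes $x$, which gives the claim. Such $x$ are Zariski dense in the irreducible quadric $q=1$. Both sides are polynomial in $x$, so the claim holds on the whole quadric. ∎

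We now need a family $K$ that contains useful rotations of $\mathbb Q^m$. For $q(z)=0$ and $y\perp z$, the general Eichler transformation is the unipotent isometry
$$E(z,y)x=x+\langle x,z\rangle y-\langle x,y\rangle z-q(y)\langle x,z\rangle z .$$
Its inverse is $E(z,-y)$. Put $a'=(1,1,0)$ and $z_\pm=a'\pm e$. The vectors $z_\pm$ are isotropic and orthogonal to $a$. For $y_1,y_2\in\mathbb Q^m$ with first coordinate zero, define
$$K(y_1,y_2)=E(z_+,y_1/2)\,E(z_-,-y_2)\,E(z_+,y_1/2). \tag{3}$$
This satisfies the hypotheses of Lemma 2 with $N=6$. The following lemma is the classical factorization of a rotation into three shears.

**Lemma 3.** *Let $w\in\mathbb Q^m$ be orthogonal to $e$. Put $\delta=Q(w)$, assume $s=1+\delta\ne0$, and let*
$$\hat w=\frac{(1-\delta)e+2w}{s}.$$
*Then $Q(\hat w)=1$ and $K(w,w/s)=H(\hat w)H(e)$.*

*Proof.* The first claim is $(1-\delta)^2+4\delta=s^2$. For the second, we may assume $\delta\ne0$ by continuity. Write $A=E(z_+,w/2)$ and $B=E(z_-,-w/s)$. From $\langle a',z_\pm\rangle=-2$ and $\langle z_+,z_-\rangle=-4$ we get
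$$A^{\pm1}a'=a'\mp w+\tfrac\delta2z_+,\qquad \langle Aa',z_-\rangle=-2s,\qquad \langle Aa',w\rangle=-2\delta .$$
It follows that $BAa'=Aa'+2w=A^{-1}a'$, so $ABA$ fixes $a'$. It also fixes every vector orthogonal to $a'$, $e$ and $w$.

Thus $ABA$ and $H(\hat w)H(e)$ are both rotations of the non-degenerate plane spanned by $e$ and $w$, extended by the identity. It remains to compare them on $e$. We compute
$$BAz_+=z_++\frac4sw+\frac{4\delta}{s^2}z_-,\qquad ABAz_+=\frac{(1-\delta)^2z_++4(1-\delta)w+4\delta z_-}{s^2}.$$
Subtracting $a'$ gives
$$ABAe=\Big(1-\frac{8\delta}{s^2}\Big)e+\frac{4(1-\delta)}{s^2}w=-e+\langle e,\hat w\rangle\hat w=H(\hat w)H(e)e. \qquad ∎$$

#### 2.3.3 Reflecting Modulo $\beta$

Lemma 3 only provides reflections whose normals have norm one. We first show that two of them are enough over large finite fields.

**Lemma 4.** *For each $m\ge3$ there is $p_0\ge2$ with the following property. Let $p>p_0$ be prime, let $Q$ be non-degenerate on $\mathbb F_p^m$, and let $Q(v)=Q(e)=1$. Then there is $v'$ with $Q(v')=1$ such that $Q(v'-v)$ and $Q(v'-e)$ are non-zero squares.*

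*Proof.* Let $S$ be the smooth irreducible quadric $Q=1$ over $\overline{\mathbb F}_p$. On $S$, put $f_v(x)=Q(x-v)=2-\langle x,v\rangle$. The divisor of $f_v$ is
$$v+\{z\perp v: Q(z)=0\}.$$
This is a quadric cone of rank $m-1\ge2$. It is reduced, and its only singular point is $v$.

If $v\ne e$, the divisors of $f_v$ and $f_e$ are therefore distinct. So none of $f_v$, $f_e$ and $f_vf_e$ is a square in the function field of $S$. The variety
$$\{(x,r_1,r_2):\ x\in S,\ \ r_1^2=f_v(x),\ \ r_2^2=f_e(x),\ \ r_1r_2\ne0\}$$
is then geometrically irreducible. If $v=e$, the same holds after dropping $r_2$. The number and degrees of the equations depend only on $m$. The estimate of Lang & Weil (1954) thus gives an $\mathbb F_p$-point once $p$ is large in terms of $m$. ∎

Let $D$ be the product of $6|d_2\cdots d_m|$ and all primes up to $p_0$.

**Lemma 5.** *There is a polynomial isometry $R$ with the following property. Let $x=(\alpha,\beta,v)\in\mathbb Z^n$ have $q(x)=1$ and $\gcd(\beta,D)=1$. Let $c\in\mathbb Z^m$ have $Q(c)\equiv1\pmod\beta$. Then some value of $R$ maps $x$ to an integer vector $(\alpha^*,\beta,v^*)$ with $v^*\equiv H(c)v\pmod\beta$.*

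*Proof.* We may first apply the constant integer matrix $H(e)$. It is therefore enough to reach $v^*\equiv H(c)H(e)v$.

*Step 1: choose a rational rotation.* Let $p^j$ exactly divide $\beta$, and write $c=c_1e+c'$ with $c'\perp e$. Changing the sign of $c$ modulo $p^j$ does not change $H(c)$. Since $p$ is odd, we may assume that $1+c_1$ is a unit.

By the Chinese remainder theorem, choose $w\in\mathbb Z^m$ orthogonal to $e$ with
$$w\equiv0\pmod D,\qquad w\equiv\frac{c'}{1+c_1}\pmod{p^j}\quad\text{for all such }p^j .$$
In the notation of Lemma 3, we get $s\equiv2/(1+c_1)$ and $\hat w\equiv c$ modulo $p^j$. We also have $s\equiv1\pmod D$, so $s$ is non-zero and coprime to $\beta D$.

Put $k=H(\hat w)H(e)$. Then $s^2k$ is an integer matrix, and $k\equiv H(c)H(e)\pmod\beta$.

*Step 2: find a direction fixed by $k$.* Let $p$ be a prime dividing $s$. Then $Q(w)\equiv-1\pmod p$, so the orthogonal complement of $e$ and $w$ in $\mathbb F_p^m$ is non-degenerate of dimension $m-2\ge1$. Choose $b_0\in\mathbb Z^m$ orthogonal to $e$ which, modulo each such $p$, lies in this complement and has non-zero norm. Put
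$$b=2Q(w)b_0-\langle b_0,w\rangle w,\qquad B=Q(b).$$
Then $b$ is orthogonal to $e$ and $w$, so $kb=b$. Also $b\equiv-2b_0$ modulo each $p\mid s$, so $B$ is coprime to $s$.

*Step 3: move $x$ close to $a$.* All congruences in this step are modulo $s^{12}$. For a prime $p\mid s$, the conic $X^2-B\sigma^2=\beta$ has at least $p-1\ge4$ points over $\mathbb F_p$. At most two of them have $\sigma=0$. By Hensel's lemma, there are integers $X$ and $\sigma$, with $\sigma$ coprime to $s$, such that $X^2-B\sigma^2\equiv\beta$.

Choose an integer $\tau$ with $\beta+\tau\sigma B\equiv X$, and then $y\in\mathbb Z^m$ with $v+\beta y\equiv\tau b$. Write
$$\tilde x=E_+(y)x=(\tilde\alpha,\beta,\tilde v).$$
Since $q(\tilde x)=1$, we have $\tilde\alpha\beta\equiv\tau^2B-1$. The second coordinate $\beta'$ of $E_-(\sigma b)\tilde x$ satisfies
$$\beta\beta'\equiv\beta^2+2\beta\tau\sigma B+(\tau^2B-1)\sigma^2B\equiv X^2-B\sigma^2\equiv\beta .$$
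Hence $\beta'\equiv1$. The last component of the same vector is congruent to $(\tau+\tilde\alpha\sigma)b$. Put
$$T=E_+\big(-(\tau+\tilde\alpha\sigma)b\big)\,E_-(\sigma b).$$
Then $T\tilde x\equiv(\ast,1,0)$, and $q(T\tilde x)=1$ forces $T\tilde x\equiv a$.

*Step 4: apply the auxiliary reflection.* Write $T\tilde x=a+s^{12}\xi$ with $\xi\in\mathbb Z^n$. Apply Lemma 2 to the family (3), with $t=(sw,w)$. Lemma 3 gives $K(t/s)=k$, so
$$G(t,s,\xi)\,T\tilde x=kT\tilde x .$$
The matrix $k$ acts only on the last component, so $kE_\pm(y)k^{-1}=E_\pm(ky)$. Since $kb=b$, it commutes with $T$. Therefore
$$T^{-1}\,G(t,s,\xi)\,T\,E_+(y)\,x=k\tilde x=(\tilde\alpha,\beta,k\tilde v). \tag{4}$$

The vector $k\tilde v=\tau b+k(\tilde v-\tau b)$ is integral, because $s^{12}$ divides $\tilde v-\tau b$. It is congruent to $H(c)H(e)v$ modulo $\beta$. Finally, the matrix in (4) is a value of the fixed product $E_-E_+G\,E_+E_-E_+$, where each factor has its own variables. ∎

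*Proof of Theorem 4.* We have $Q(v)\equiv1\pmod\beta$. Lemma 4, Hensel's lemma and the Chinese remainder theorem give a vector $v'$ and units $r_1,r_2$ modulo $\beta$ with
$$Q(v')\equiv1,\qquad Q(v-v')\equiv r_1^2,\qquad Q(v'-e)\equiv r_2^2 .$$
Apply Lemma 5 with $c\equiv(v-v')/r_1$, and then with $c\equiv(v'-e)/r_2$. By (1), the last component becomes congruent to $e$ modulo $\beta$.

A value of $E_+$ makes it equal to $e$. Since $q=1$ and $\beta\neq0$, the vector is now $(0,\beta,e)$. As $\beta$ is odd, we can apply $E_-(\frac{1-\beta}2e)$ to obtain $(0,1,e)$. Then $E_+(-e)$ gives $a$. So $P=E_+E_-E_+RR$ works, where again each factor has its own variables. ∎

**Remark.** The assumption $m\ge3$ is used only in Lemma 4 and in Step 2 of Lemma 5. This is why the induction stops at four variables, where Theorem 5 takes over.

## 3 Pythagorean Tuples

This section is independent of Theorems 2 and 5. On the cone $q=0$ we may use similarities as well as isometries, and this leads to an explicit formula.

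### 3.1 The Formula

Let $M$ be a lattice of rank $m\ge3$ with a positive definite, integer-valued quadratic form $Q$. We assume three conditions.

1. The determinant of $\langle\cdot,\cdot\rangle$ on $M$ is a power of two.
2. The form $\langle\cdot,\cdot\rangle$ takes an odd value on $M$.
3. Every positive odd integer equals $Q(w)$ for some $w\in M$ that is divisible by no odd prime.

Consider $q=Q(v)-\alpha\beta$ on $L=\mathbb Z^2\oplus M$, with $E_\pm$ defined as before. For $\lambda\in\mathbb Z$ and $u_1,u_2\in M$, put $\rho=\lambda Q(u_1)Q(u_2)$ and
$$\Sigma(\alpha,\beta,v)=\big(\rho^2\alpha,\ \beta,\ \rho\,H(u_2)H(u_1)v\big).$$
The factor $\rho$ clears both denominators, and $\Sigma$ multiplies $q$ by $\rho^2$. For $\nu\in\mathbb Z$ and $y_1,y_2,y_3,w\in M$, define
$$\Psi=\nu\,E_+(y_1)\,E_-(y_2)\,E_+(y_3)\,\Sigma\,E_-(w). \tag{5}$$

In a basis of $L$, the entries of $\Psi$ are integer polynomials in $6m+2$ variables. The matrix $\Psi$ maps the cone $q=0$ into itself. One of its values is the identity: take $\nu=\lambda=1$, $u_1=u_2$ of norm one, and all other parameters zero.

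**Lemma 6.** *Let $x\in L$ have $q(x)=0$. Suppose that no odd prime divides $x$, and that $\langle x,x'\rangle$ is odd for some $x'\in L$. Then every integer multiple of $x$ is a value of $\Psi\cdot(1,0,0)$.*

*Proof.* Write $x=(\alpha,\beta,v)$. We first normalize $x$ by one value of $E_+$ and one value of $E_-$. By condition 2, the function $y\mapsto\langle v,y\rangle+Q(y)$ modulo $2$ is not additive. It vanishes at zero, so it is not constant.

If $\alpha$ is even, then either $\beta$ is odd or $\langle v,\cdot\rangle$ takes an odd value. In both cases a value of $E_+$ makes $\alpha$ odd.

Next choose $y$ modulo $2\alpha$ so that $\beta+\langle v,y\rangle+\alpha Q(y)$ is coprime to $2\alpha$. This is possible at $2$ by the observation above. At an odd prime $p\mid\alpha$, it is possible because $(\beta,v)\not\equiv0$ and $Q$ is non-degenerate modulo $p$.

Within this residue class, we can also ensure that every prime dividing $v+\alpha y$ divides $2\alpha$. To do so, make the first coordinate non-zero. Then make the second coordinate non-zero modulo each prime that divides the first and does not divide $2\alpha$.

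Apply $E_-(y)$, and change the sign of $x$ if needed. Now $\beta$ is positive and odd, and no prime factor of $\beta$ divides $v$. The factor $\nu E_+(y_1)E_-(y_2)$ in (5) undoes these changes and supplies all multiples. It remains to reach the normalized vector.

Choose $w$ with $Q(w)=\beta$ as in condition 3. Let $p$ divide $\beta$. Modulo $p$, both $v$ and $w$ are non-zero and isotropic. There is an isotropic vector $z$ orthogonal to neither of them.

- If $\langle v,w\rangle\equiv0$, choose $y$ orthogonal to neither and put $z=y-\frac{Q(y)}{\langle y,v\rangle}v$.
- Otherwise, choose $y\perp v,w$ with $Q(y)\not\equiv0$ and put $z=y+v-\frac{Q(y)}{\langle v,w\rangle}w$.

By Hensel's lemma and the Chinese remainder theorem, we get $z\in M$ with $Q(z)\equiv0\pmod\beta$ such that $\langle z,v\rangle$ and $\langle z,w\rangle$ are units modulo $\beta$.

Take the normals $u_1=w-z$ and $u_2=z-v$. Their norms are units modulo $\beta$, so we can choose $\lambda$ with $\rho\equiv1\pmod\beta$. By (1),
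$$\rho\,H(u_2)H(u_1)w\equiv v\pmod\beta .$$
Since $E_-(w)(1,0,0)=(1,\beta,w)$, there is $y_3$ with
$$E_+(y_3)\,\Sigma\,E_-(w)(1,0,0)=(\ast,\beta,v).$$
The first coordinate equals $\alpha$, because $q=0$ and $\beta\ne0$. ∎

### 3.2 Proof of Theorem 3

Let $m=n-2$. Every Pythagorean tuple is an integer multiple of a primitive one. We treat the primitive tuples in two groups, with one lattice for each.

**Tuples with entries of both parities.** Let $M_1$ consist of the vectors in $\mathbb Z^m$ with even coordinate sum, and let $Q(v)=\frac12\sum v_i^2$. The determinant is $4$, and condition 2 is clear. Condition 3 holds because every positive integer congruent to $2$ modulo $4$ is a sum of three squares with greatest common divisor one (Legendre and Gauss). Define
$$\iota_1(\alpha,\beta,v)=(v_1,\dots,v_{m-1},\ \beta+v_m,\ \alpha+v_m,\ \alpha+\beta+v_m).$$
This map is a bijection of $\mathbb Z^n$, and it pulls $x_1^2+\dots+x_{n-1}^2-x_n^2$ back to $2q$.

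It therefore identifies $L_1=\mathbb Z^2\oplus M_1$ with the vectors of even coordinate sum, which include all Pythagorean tuples. Under this identification, $\langle\cdot,\cdot\rangle$ is the Lorentz product. A tuple with $x_i$ odd and $x_j$ even has odd product with the sum of the $i$th and $j$th basis vectors. So Lemma 6 applies to it.

**Tuples with only odd entries.** Reducing modulo $8$ shows that these exist only if $8\mid m$. In that case, let $M_2=\mathbb Z^m+\mathbb Z(\frac12,\dots,\frac12)$ with $Q(v)=\sum v_i^2$. This form is integer-valued, its determinant is $2^{m-2}$, and condition 2 is clear. Condition 3 holds because every positive integer is $1$ plus a sum of four squares. Define
$$\iota_2(\alpha,\beta,v)=(2v,\ \alpha-\beta,\ \alpha+\beta).$$
This map pulls the Lorentz form back to $4q$, and it maps $L_2=\mathbb Z^2\oplus M_2$ into $\iota_1(L_1)$. A tuple with only odd entries lies in $\iota_2(L_2)$ and has $\alpha+\beta$ odd. So Lemma 6 applies to it.

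**One family for both.** Let $\Psi_1$ and $\Psi_2$ be the matrices (5) for the two lattices. Put
$$F=\begin{cases}\iota_1\Psi_1\cdot(1,0,0)&\text{if }8\nmid m,\\ \iota_1\Psi_1\,\iota_1^{-1}\iota_2\,\Psi_2\cdot(1,0,0)&\text{if }8\mid m.\end{cases}$$
Then $F$ has integer coefficients, and all its values are Pythagorean tuples. In the first case, Lemma 6 shows that every tuple occurs.

In the second case, note that $\iota_1(1,0,0)=\iota_2(1,0,0)$. Setting $\Psi_2=I$ gives all multiples of the first group, and setting $\Psi_1=I$ gives all multiples of the second. ∎

The formula has $6n-10$ parameters, or twice as many when $n\equiv2\pmod8$.

### 3.3 An Example

The quintuple $1^2+2^2+8^2+10^2=13^2$ equals $\iota_1(5,3,(1,2,5))$. Take
$$w=(1,1,2),\quad u_1=(0,0,2),\quad u_2=(0,1,1),\quad\lambda=-1,\quad y_3=(1,2,1),$$
with $y_1=y_2=0$ and $\nu=1$. Then $\rho=-2$, and (5) acts by
$$(1,0,0)\mapsto(1,3,(1,1,2))\mapsto(4,3,(-2,-4,2))\mapsto(5,3,(1,2,5)).$$

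## 4 Related Work

**Polynomial Parametrization.** Vaserstein (2010) parametrized $SL_2(\mathbb Z)$ and deduced parametrizations for several quadratic equations. Larsen & Nguyen (2021) extended his theorem to all rings of integers. The cases $n\le4$ of Theorems 1 and 2 follow from their work, and we use them as the base of our induction. Frisch (2008) compares the different notions of parametrization, and Grechuk (2024) studies the problem systematically for small equations. We know of no earlier general result for forms of Witt index one in five or more variables, although individual equations may have been treated.

**Different Approaches.** Bounded generation was proved for $SL_n$ with $n\ge3$ by Carter & Keller (1983), and for Chevalley groups of higher rank by Tavgen' (1991). Erovenko & Rapinchuk (2006) treat orthogonal groups of Witt index at least two. They also treat Witt index one, provided that a prime is inverted. Our passage to the stabilizer of a vector follows their strategy and that of Kneser (1979). The difference is that Lemma 2 works over $\mathbb Z$ in every signature, including those where bounded generation is false.

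**Reflection Based Approaches.** Identity (1) is classical, and it gives the usual rational parametrization of a quadric. Mathiasen & Hvilshøj (2020) used it in the form $H(x-Ux)x=Ux$ to replace a long product $U$ inside a neural network. Over the integers, that reflection has a denominator which depends on $x$. Lemmas 2 and 6 are two ways of removing it.

**Similar Ideas.** Clearing a denominator by scaling a parameter is the dilation argument of Quillen (1976) and Suslin (1977). Cancelling poles in a commutator is familiar from the localization method of Bak (1991). Vaserstein (2010) also uses polynomial matrices that take a useful value when their free parameters satisfy an equation. Lemma 2 combines these ideas. Its new feature is that the conjugating element is a reflection with a free normal, so no parametrization of the quadric is needed in advance.

## 5 Conclusion

We proved that a quadratic equation without dummy variables has a parametrizable solution set exactly when that set is finite or the quadratic part is isotropic. Integral orthogonal groups of isotropic forms are parametrizable too, even when they are not boundedly generated. For Pythagorean $n$-tuples with $n\ge5$, one explicit formula with integer coefficients gives every solution.

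## References

- A. Bak. Nonabelian K-theory: the nilpotent class of $K_1$ and general stability. *K-Theory*, 1991.
- D. Carter and G. Keller. Bounded elementary generation of $SL_n(\mathcal O)$. *Amer. J. Math.*, 1983.
- J. W. S. Cassels. *Rational Quadratic Forms*. Academic Press, 1978.
- I. Erovenko and A. Rapinchuk. Bounded generation of $S$-arithmetic subgroups of isotropic orthogonal groups over number fields. *J. Number Theory*, 2006.
- S. Frisch. Remarks on polynomial parametrization of sets of integer points. *Comm. Algebra*, 2008.
- S. Frisch and L. Vaserstein. Parametrization of Pythagorean triples by a single triple of polynomials. *J. Pure Appl. Algebra*, 2008.
- S. Frisch and L. Vaserstein. Polynomial parametrization of Pythagorean quadruples, quintuples and sextuples. *J. Pure Appl. Algebra*, 2012.
- B. Grechuk. *Polynomial Diophantine Equations: A Systematic Approach*. Springer, 2024.
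- M. Kneser. Normalteiler ganzzahliger Spingruppen. *J. Reine Angew. Math.*, 1979.
- S. Lang and A. Weil. Number of points of varieties in finite fields. *Amer. J. Math.*, 1954.
- M. Larsen and D. Q. N. Nguyen. Polynomial parametrization for $SL_2$ over quadratic number rings. *Int. Math. Res. Not.*, 2021.
- A. Mathiasen and F. Hvilshøj. One Reflection Suffice. arXiv:2009.14554, 2020.
- V. Platonov and A. Rapinchuk. *Algebraic Groups and Number Theory*. Academic Press, 1994.
- D. Quillen. Projective modules over polynomial rings. *Invent. Math.*, 1976.
- T. Skolem. *Diophantische Gleichungen*. Springer, 1938.
- A. Suslin. On the structure of the special linear group over polynomial rings. *Math. USSR Izv.*, 1977.
- O. Tavgen'. Bounded generation of Chevalley groups over rings of algebraic $S$-integers. *Math. USSR Izv.*, 1991.
- L. Vaserstein. Polynomial parametrization for the solutions of Diophantine equations and arithmetic groups. *Ann. of Math.*, 2010.

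## A Appendix

### A.1 Proof of Theorem 1

We need a classical finiteness result, whose proof we include.

**Lemma 7.** *Let $q$ be a non-degenerate integral form on $L=\mathbb Z^n$, and let $c\in\mathbb Z$. Then $O(q,\mathbb Z)$ has finitely many orbits on the primitive vectors $x$ with $q(x)=c$.*

*Proof.* If $c\ne0$, put $U=\mathbb Zx$. If $c=0$, write $\langle x,L\rangle=\delta\mathbb Z$ with $\delta>0$. Since $x$ is primitive, $\delta$ divides the determinant of $L$. Choose $y$ with $\langle x,y\rangle=\delta$, and add a multiple of $x$ so that $0\le q(y)<\delta$. Put $U=\mathbb Zx+\mathbb Zy$.

In both cases, the Gram matrix of $U$ is non-singular and belongs to a finite list. So $U\oplus U^\perp$ has bounded index in $L$, and $U^\perp$ has bounded non-zero determinant. There are finitely many integral lattices of given rank and non-zero determinant (Cassels, 1978, Chapter 9). Also, $L$ lies between $U\oplus U^\perp$ and its dual. Hence there are finitely many pairs $(L,x)$ up to isometry. ∎

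*Proof of Theorem 1.* Finite sets are parametrizable. Let $q$ be the quadratic part of $f$.

Suppose first that $q$ is degenerate, and hence isotropic. After a unimodular change of coordinates, $f=\ell x_n+f_0(x_1,\dots,x_{n-1})$. We have $\ell\ne0$, since there are no dummy variables. Solving for $x_n$ and applying Lemma 1 gives a parametrization.

Otherwise, write $f(x)=q(x-x_0)-c$ with $x_0$ and $c$ rational. There are three cases.

*The form $q$ is anisotropic.* Suppose that a polynomial family of solutions is not constant. It satisfies $f=0$ identically. Restrict it to a rational line on which it is not constant. Its leading coefficient is then a non-zero rational zero of $q$, which is a contradiction. So a parametrizable solution set is finite.

*The form $q$ is isotropic and $n=2$.* Then $q$ is a product of two independent rational linear forms. If $c\ne0$, there are finitely many integer solutions. If $c=0$, the solutions are the integer points of two rational lines.

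*The form $q$ is isotropic and $n\ge3$.* Choose $\ell\ge1$ with $\ell x_0\in\mathbb Z^n$. For each solution $x$, the integer vector $\ell(x-x_0)$ has norm $\ell^2c$. By Lemma 7, it equals $\nu hz$, where $\nu\in\mathbb Z$, $h\in O(q,\mathbb Z)$, and $z$ belongs to a finite list. If $c\ne0$, there are finitely many admissible pairs $(\nu,z)$. If $c=0$, then $q(z)=0$ and $\nu$ is free.

By Theorem 2, $h$ is a value of one of finitely many polynomial isometries $G_i$. So all solutions lie in the images of finitely many polynomial maps
$$x_0+\ell^{-1}\nu\,G_i(t)z,$$
each of which satisfies $f=0$ identically. Lemma 1 completes the proof. ∎
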